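# The Price of Online Kernel Refitting in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) usually refits its Gaussian process (GP) surrogate after every evaluation. The cumulative predictive variance, or *sharpness*, is then no longer controlled by the information gain of one kernel. For their algorithm OSCBO, Sinaga et al. (2026) state a regret bound in which refitting costs a $T^{3/4}$ term and the logarithm of a covering number. We determine the worst-case cost up to logarithmic factors. For a $q$-dimensional kernel family with information gain $\tilde O(T^g)$, the worst-case sharpness is $\tilde\Theta(T^s)$, where

$$
s=\frac{2+g}{4-g}\quad(q=1),\qquad\qquad s=\frac{q}{q+1-g}\quad(q\ge2).
$$

Both OSCBO and marginal-likelihood refitting attain this worst case, and their worst-case regret is $\tilde\Theta(\min\{T,T^{(1+g+s)/2}\})$. This holds even when every kernel is well specified and every confidence interval covers. Over general Lipschitz families, the $T^{3/4}$ term is therefore tight when $(q,g)=(1,0)$, and the stated bound fails in every other case with $g<1/2$. When only one unknown kernel is well specified, we show that the minimax regret over all algorithms is $\tilde\Theta(T^{(1+s)/2})$.

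## 1 Introduction

BO optimizes an expensive function by letting a surrogate's uncertainty decide where to evaluate next. For GP-UCB with a fixed kernel, regret is bounded through the sum of predictive variances at the queries. A determinant identity then bounds that sum by the information gain (Srinivas et al., 2010).

Refitting the kernel breaks this identity. Sinaga et al. (2026) propose to repair it through online learning. Their algorithm, OSCBO, selects hyperparameters by follow-the-perturbed-leader (FTPL), minimizing sharpness under a calibration constraint. Their Lemma 6.2 states that its sharpness exceeds that of the true kernel by $\tilde O(\sqrt T)$. Their Theorem 6.3 deduces

$$
R_T=\tilde O\Big(\big(B+\sqrt{\Gamma_T+\log(\mathcal N_{T^{-4}}/\delta)}\big)\big(T^{3/4}+\sqrt{T\gamma_T(\theta)}\big)\Big).\tag{1}
$$

Here $B$ bounds the norm of the objective, $\gamma_T(\theta)$ is the information gain of the true kernel, and $\Gamma_T$ is the largest information gain in the family. The covering number $\mathcal N_\varepsilon$ is taken in the supremum distance between kernels.

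We ask what these quantities can guarantee. One might hope to remove the $T^{3/4}$ term with a better online learner. The obstacle is that minimizing past sharpness favors kernels about which the data have said little. UCB then queries exactly where the selected kernel is uncertain, and the learner moves on to another such kernel.

**Contributions.**

- **Methodological:** We bound sharpness under arbitrary refitting by chaining posteriors over the hyperparameter space (Theorem 6.1).
- **Tightness:** We construct Lipschitz families on which OSCBO, at every perturbation scale, and marginal-likelihood refitting match this bound (Theorem 6.2).
- **Minimax:** The same exponent gives the optimal regret of any algorithm that must adapt to an unknown kernel (Theorem 6.3).

The table shows exponents of $T$ in three cases. In the last row, refitting a single hyperparameter turns sublinear regret into linear regret.

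| $(q,g)$ | Sharpness $s$ | Bound (1) | Regret with refitting | Bound with a frozen kernel | Minimax, unknown kernel |
|---|---|---|---|---|---|
| $(1,0)$ | $1/2$ | $3/4$ | $3/4$ | $1/2$ | $3/4$ |
| $(2,0)$ | $2/3$ | $3/4$ | $5/6$ | $1/2$ | $5/6$ |
| $(1,2/5)$ | $2/3$ | $19/20$ | $1$ | $9/10$ | $5/6$ |

Our examples satisfy Assumption 3.1 of Sinaga et al. and their Lipschitz condition. They are not Matérn lengthscale families, which are the case those authors have in view. For such families, (1) holds for a different reason, even without the $T^{3/4}$ term (Section 7).

## 2 Related Work

**BO with unknown hyperparameters.** Bull (2011) and Wang and de Freitas (2014) handle bounded lengthscales by comparing norms. Berkenkamp et al. (2019) and Ziomek et al. (2024) exploit nested function classes, and Liu and Singh (2023) prove lower bounds for unknown smoothness. Wang (2026) studies GP-UCB with likelihood-based covariance estimates under a GP model. We assume no nesting, norm equivalence or prior.

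**Switching between kernels.** The closest results concern finite families. Ziomek et al. (2025) eliminate candidates from a finite set of priors. Ketabati Augustinsson and Bridges (2026) allow arbitrary selection from a finite library and bound the variance separately for each member. Applied to a net, such accounting charges every kernel its full information gain. Our bound lets nearby kernels share this cost, which saves a power of $T$ whenever $g>0$.

**Techniques.** Hierarchies of nets come from Dudley's chaining; see Cesa-Bianchi et al. (2017) for an algorithmic version. Retaining only high-variance observations follows Auer (2002) and Valko et al. (2013). Our algorithm also uses phased elimination (Li and Scarlett, 2022) and reward tests for discarding models (Pacchiano et al., 2020). The lower bound borrows from Du et al. (2020) and Lattimore et al. (2020) the use of nearly orthogonal vectors to amplify a uniformly small error. At $g=0$, our minimax rate coincides with that of $1/2$-Hölder bandits (see Kleinberg, 2004).

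## 3 Preliminaries

### 3.1 GP Surrogates and Sharpness

Let $(k_\theta)_{\theta\in\Theta}$ be kernels on $\mathcal X$ with $k_\theta(x,x)\le1$, and let $\|\cdot\|_\theta$ be their RKHS norms. In round $t$, the learner selects $\hat\theta_{t-1}$, queries $x_t$, and observes $y_t=f(x_t)+\epsilon_t$. The noise is conditionally $1$-sub-Gaussian. The regret is $R_T=\sum_{t\le T}(f(x^*)-f(x_t))$, where $x^*$ maximizes $f$.

The surrogate's noise parameter is $1$. Given a list $\mathcal D=(x_i)$, the posterior variance is

$$
\sigma^2(x\mid\mathcal D;\theta)=\min_w Q_\theta(w),\qquad
Q_\theta(w)=\Big\|k_\theta(x,\cdot)-\sum_iw_ik_\theta(x_i,\cdot)\Big\|_\theta^2+\|w\|_2^2.\tag{2}
$$

The minimizer gives the posterior mean $\mu(x\mid\mathcal D;\theta)=\sum_iw_iy_i$. By (2), the variance decreases when data are added and increases with the kernel in the positive semidefinite order $\preceq$. A subscript $t-1$ denotes conditioning on the first $t-1$ queries.

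Let $\gamma_t(\theta)=\sup\frac12\log\det(I+K_\theta)$, where $K_\theta$ ranges over Gram matrices of $t$ points, with repetitions allowed. Let $\Gamma_t=\sup_\theta\gamma_t(\theta)$. For a fixed $\theta$, the determinant identity gives

$$
\sum_{t\le n}\sigma^2_{t-1}(x_t;\theta)\le\sum_{t\le n}\log_2\big(1+\sigma^2_{t-1}(x_t;\theta)\big)\le3\gamma_n(\theta).\tag{3}
$$

The middle summand is OSCBO's sharpness loss. It is within a factor $3/2$ of the variance, so we measure sharpness by

$$
S_T=\sum_{t\le T}\sigma^2_{t-1}(x_t;\hat\theta_{t-1}).
$$

Let $d(\theta,\theta')=\sup_{x,x'}|k_\theta(x,x')-k_{\theta'}(x,x')|$, with covering numbers $\mathcal N_\varepsilon$.

**Assumption 3.1.** For an integer $q\ge1$, an exponent $g\in[0,1)$ and a constant $C_0$,

$$
\mathcal N_\varepsilon\le C_0\varepsilon^{-q}\quad(0<\varepsilon\le1),\qquad\qquad\Gamma_t\le C_0t^g\log(2t)\quad(t\ge1).
$$

The first condition holds for Lipschitz families with $q$ bounded hyperparameters. Define

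$$
\kappa=\frac{1+q-g\min\{1,q/2\}}{1-g},\qquad s=1-\frac1\kappa .
$$

This is the exponent $s$ of the abstract. Note that $\kappa\ge q+1$ and $s>g$. Constants may depend on $q,g,C_0$ and a fixed confidence level $\delta$. The notation $\tilde O$ hides logarithmic factors.

### 3.2 Refitting Rules

*Refitted GP-UCB* queries a maximizer of $\mu_{t-1}(\cdot;\hat\theta_{t-1})+\beta_t^{1/2}\sigma_{t-1}(\cdot;\hat\theta_{t-1})$. We use the exploration scale of Sinaga et al. with unit norm and noise bounds:

$$
\beta_t^{1/2}=1+\sqrt{2\big(\Gamma_{t-1}+1+\log(6\mathcal N_{T^{-4}}/\delta)\big)}.
$$

Define the standardized residuals

$$
\mathrm{res}_i(\theta)=\frac{y_i-\mu_{i-1}(x_i;\theta)}{\sqrt{1+\sigma^2_{i-1}(x_i;\theta)}}.
$$

For Euclidean $\Theta$, a *leader rule* selects

$$
\hat\theta_{t-1}\in\arg\min_{\theta\in\Theta}\Big\{\log\det(I+K^{t-1}_\theta)+F_t\big(\mathrm{res}_1(\theta),\dots,\mathrm{res}_{t-1}(\theta)\big)-\tau_t\,\zeta_t\cdot\theta\Big\}.\tag{4}
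$$

The function $F_t$ and the scale $\tau_t\ge0$ may depend arbitrarily on the past. The vectors $\zeta_t$ are drawn afresh from a fixed law whose direction has a bounded density on the sphere. Independent Gaussian or exponential coordinates qualify.

Marginal-likelihood refitting is the case $F_t=\sum_i\mathrm{res}_i^2$ and $\tau_t=0$. In OSCBO's play phase, $F_t$ is proportional to $\sum_i\lambda_{i-1}L_i^c$. Here $\lambda_{i-1}$ are dual multipliers and $L_i^c=|\mathrm{res}_i|^p\beta_i^{-p/2}-1$, with $p\in\{1,2\}$, is the calibration constraint. OSCBO leaves this phase only if $\sum_iL^c_i$ exceeds a positive threshold.

## 4 A Perturbation Lens on Sharpness

Our upper bounds rest on the following comparison between nearby kernels.

**Lemma 4.1.** *Let $d(\theta,\theta')\le\varepsilon$.*

*(a) If $|\mathcal D|\le n$ and $w$ minimizes $Q_\theta$ in (2), then*
$$Q_{\theta'}(w)\le(1+2\varepsilon n)\,\sigma^2(x\mid\mathcal D;\theta)+2\varepsilon.$$

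*(b) For a sequence of at most $n$ queries and any set $A$ of its rounds, put $S_A(\theta)=\sum_{t\in A}\sigma^2_{t-1}(x_t;\theta)$. Then*
$$S_A(\theta')\le S_A(\theta)+\varepsilon|A|+5\varepsilon n\sqrt{S_A(\theta)}.$$

Summing part (a) would give an error of order $\varepsilon nS_A(\theta)$. Part (b) improves this to a square root, because successive prediction errors are orthogonal. The resulting cost of an $\varepsilon$-perturbation is of order $\varepsilon^2$. It competes with the number $\varepsilon^{-q}$ of perturbations, which explains the change of regime at $q=2$.

## 5 Chained Posteriors and a Hard Family

### 5.1 Sharing Observations Across Kernels

Fix $2^{-j}$-nets $U_j\subset\Theta$ with $|U_j|\le C_02^{jq}$ for $j\ge0$. Regard their elements as distinct nodes of a forest. The parent of $u\in U_j$ is a nearest point of $U_{j-1}$.

Given a target variance $v\in(0,1]$, define:

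- $n$, the least integer with $nv\ge\max\{1,6\Gamma_n\}$;
- $J$, the least integer $J\geq 1$ with $2^J\ge8(J+1)n$;
- thresholds $v_j=\frac v2(1+j/J)$ for $0\le j\le J$.

Call the nodes of $U_J$ *leaves*. Every node $u$ has a list $A_u$, initially empty. Let $\mathcal D_u$ combine the lists of $u$ and its ancestors.

> **Store$(u,x)$.** This may be called for a leaf $u$ when $\sigma^2(x\mid\mathcal D_u;u)>v$. Let $u_0,\dots,u_J=u$ be the path from its root. Append $x$ to $A_{u_j}$ for the smallest $j$ with $\sigma^2(x\mid\mathcal D_{u_j};u_j)>v_j$.

**Proposition 5.1.** *Under Assumption 3.1:*

*(a) Any sequence of calls to Store has length $\tilde O(v^{-\kappa})$. Also, $|U_J|/v=\tilde O(v^{-\kappa})$.*

*(b) Suppose a leaf $u$ has $\sigma^2(x\mid\mathcal D_u;u)\le v$, with minimizing weights $w$. Then $Q_\theta(w)\le2v$ whenever $d(u,\theta)\le2^{1-J}$.*

### 5.2 Hiding Variance Behind Small Perturbations

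We now build many kernels that are very close to one another. Each has variance of order $v$ on its own block of points, and queries elsewhere cannot remove that variance.

For large $T$, set $M=5^{q+1}$, $\Lambda=9Me^4$, and

$$
v=\frac{T^{-1/\kappa}}{\log^2T},\qquad D=\big\lceil v^{-g/(1-g)}\big\rceil,\qquad
m=\begin{cases}D,&q=1,\\1,&q\ge2,\end{cases}\qquad
\varepsilon=\frac{2\Lambda v\sqrt m\,\log^2T}{D}.
$$

**Hyperparameters.** Let $\Theta$ be the unit sphere in $\mathbb R^{q+1}$. Take a maximal $\varepsilon$-separated set $\theta_1,\dots,\theta_N$, so that $N\asymp\varepsilon^{-q}$. Normalize the functions $(2\varepsilon-\|\theta-\theta_j\|)_+$ to obtain a partition of unity $(\chi_j)$.

**Domain.** Choose blocks $Z_1,\dots,Z_N$, each consisting of $m$ orthonormal vectors in $\mathbb R^D$, such that

$$
(z\cdot z')^2\le\frac{\log^2T}{D}\tag{5}
$$

whenever $z$ is in one block and $z'$ is in another block or is a standard basis vector $e_i$. The domain $\mathcal X$ is the disjoint union of:

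- the block points $z$, with features $\phi(z)=\sqrt v\,z$;
- anchors $\omega_1,\dots,\omega_D$, with $\phi(\omega_i)=\sqrt{\Lambda v}\,e_i$;
- a point $x^\dagger$ and a set $P$ of $\lceil T^g\rceil$ padding points, all with $\phi=0$.

**Kernels.** For a block point $z$, define the functions

$$
h_z(x)=z\cdot\phi(x),\qquad\xi_z=\sqrt v\,\mathbf 1_{\{z\}},\qquad\psi_z=h_z-\xi_z.
$$

Thus $\psi_z$ vanishes on the block of $z$ and equals $h_z$ elsewhere. Put

$$
\begin{aligned}
k_0(x,x')&=\phi(x)\cdot\phi(x')+\mathbf 1\{x=x'=x^\dagger\}+T^{g-1}\mathbf 1\{x=x'\in P\},\\
r_j&=\sum_{z\in Z_j}\big(\psi_z\otimes\psi_z+\mathbf 1\{q=1\}\,\xi_z\otimes\xi_z\big),\\
k_\theta&=k_0+\sum_j\chi_j(\theta)\,r_j .
\end{aligned}
$$

**Proposition 5.2.** *For large $T$, this family exists and has the following properties.*

*(a) $k_\theta(x,x)\le1$ and $d(\theta,\theta')\le2M\|\theta-\theta'\|$.*

*(b) Assumption 3.1 holds with $C_0$ depending only on $q$. Moreover, $\Gamma_t\ge T^g/20$ for $t\ge T/2$.*

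*(c) $Tv=o(Nm)$, and $|\mathcal X|$ is polynomial in $T$.*

## 6 Theoretical Analysis

We first bound every refitting rule, then show that leader rules attain the bound, and finally turn to arbitrary algorithms. Complete proofs are in Appendix B.

### 6.1 Guarantees for Arbitrary Refitting

**Theorem 6.1.** *Under Assumption 3.1, every sequence of hyperparameters and queries satisfies $S_T=\tilde O(T^s)$. If also $\sup_\theta\|f\|_\theta\le1$, then refitted GP-UCB with any selection rule satisfies, with probability at least $1-\delta$,*

$$
R_T=\tilde O\big(\min\{T,\;T^{(1+g+s)/2}\}\big).
$$

*Proof sketch.* Feed the queries to Store. By Proposition 5.1, only $\tilde O(v^{-\kappa})$ rounds have variance above $2v$. Sum over dyadic values of $v$ and apply optimism.

### 6.2 Matching Lower Bounds for OSCBO and Marginal Likelihood

**Theorem 6.2.** *Fix $q$ and $g$, and consider the family of Section 5.2. There is an objective with $\sup_\theta\|f\|_\theta\le1/2$, observed without noise, such that refitted GP-UCB with any leader rule satisfies*

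$$
S_T\ge\frac{c\,T^s}{\log^2T},\qquad\qquad R_T\ge c\min\Big\{T,\;\frac{T^{(1+g+s)/2}}{\log T}\Big\}
$$

*with probability $1-o(1)$, where $c=c(q,g)>0$. In every round and for every $\theta$, the confidence band contains $f$ on all of $\mathcal X$, and $L^c_t(\theta)\le-1/2$. In particular, OSCBO stays in its play phase and obeys these lower bounds.*

*Proof sketch.* The residuals do not depend on $\theta$, so (4) compares only log-determinants and perturbations. A kernel whose uncertainty has been resolved has a larger log-determinant than one whose blocks have hardly been queried. The perturbation usually points at a kernel of the second kind. The selected kernel is therefore usually still uncertain somewhere, and UCB keeps exploring.

Since $s>g$, the excess sharpness over any fixed kernel is also of order $T^s$, up to logarithms. This exceeds the claimed $\tilde O(\sqrt T)$ unless $(q,g)=(1,0)$. For $q=1$, regret is linear once $g>3-\sqrt7\approx0.354$. In contrast, freezing any kernel gives regret $\tilde O(T^{1/2+g})$.

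The argument for (1) breaks at its use of FTPL. The guarantee of Suggala and Netrapalli (2020) lets the current loss depend on earlier plays, but not on the current play. In OSCBO the loss depends on $x_t$, which is computed from the current play $\hat\theta_{t-1}$.

### 6.3 Minimax Regret with an Unknown Kernel

If $f$ has small norm under every kernel, the learner can avoid Theorem 6.2 by never refitting. Adaptation is needed when only some unknown kernel is well specified. In that setting, no algorithm avoids the exponent $s$.

**Theorem 6.3.** *Let the noise be i.i.d. standard Gaussian, and let $\mathcal F=\{f:\|f\|_\theta\le1\text{ for some }\theta\in\Theta\}$.*

*(a) Under Assumption 3.1 with finite $\mathcal X$, Algorithm 1 satisfies*
$$\sup_{f\in\mathcal F}\mathbb E R_T=\tilde O\big(T^{(1+s)/2}\sqrt{\log(2|\mathcal X|)}\big).$$

*(b) On the family of Section 5.2, every algorithm satisfies*
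$$\sup_{f\in\mathcal F}\mathbb ER_T\ge c\,T^{(1+s)/2}/\log T.$$

*Proof sketch.* For (a), each leaf runs phased elimination, with observations shared through Store. A reward test discards leaves that request poor queries. For (b), the class $\mathcal F$ contains $Nm$ spikes of height of order $\sqrt v$, which are too many to search in $T$ rounds.

## 7 Discussion

Covering numbers and information gain determine the worst-case price of refitting. That price is polynomial in the covering number, although the price of uniformly valid confidence bands is only logarithmic. A calibration constraint does not reduce it, since it is never violated in Theorem 6.2.

Additional structure can remove the price. If $k_\theta\preceq Ck_{\theta_0}$ for all $\theta$, with $C\ge1$, then (2) and (3) give $S_T\le3C\gamma_T(\theta_0)$ for every rule. Matérn kernels with fixed smoothness and lengthscales in a compact positive range have this property for every $\theta_0$, because their spectral densities have bounded ratios. For them the $T^{3/4}$ term in (1) can be deleted.

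Our hard families depend on $T$, with constants uniform in $T$. Theorem 6.2 uses exact observations, which the sub-Gaussian model permits. We have not shown that marginal-likelihood refitting attains the same worst case under unit-variance noise. The exponent for families with smoother dependence on $\theta$ also remains open.

---

# Supplementary Materials

Appendix A specifies the algorithm of Theorem 6.3. Appendix B proves the results in the order in which they were stated.

## A Details of Algorithm

**Algorithm 1 (chained elimination).** Let $H=C\log(2T|\mathcal X|)$ for a large constant $C$. Run phases $\ell=0,\dots,\bar\ell$ with

$$
v_\ell=4^{-\ell},\qquad\Delta_\ell=\sqrt{Hv_\ell},
$$

where $\bar\ell$ is the first index with $v_\ell\le T^{-1/\kappa}$. Phase $\ell$ uses Section 5.1 with target $v_\ell$ and empty lists. Its depth $J_\ell$ is nondecreasing in $\ell$.

Each leaf $u$ has an active set $\mathcal X_u$, and each phase has a benchmark $b_\ell$. Initially $\mathcal X_u=\mathcal X$ and $b_0=-1$.

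An observation is either a *fit sample* or a *test sample*, and each test sample is charged to one leaf. If the first $i$ test samples of a leaf in the current phase sum to less than $ib_\ell-\sqrt{Hi}$, the leaf is discarded at once and its active set becomes empty. A leaf with a nonempty active set is *live*.

Each phase has three steps.

1. While some leaf $u$ and some $x\in\mathcal X_u$ satisfy $\sigma^2(x\mid\mathcal D_u;u)>v_\ell$, take the first such pair in a fixed order. Call Store$(u,x)$ and query $x$ twice. Attach one observation to the stored entry as a fit sample, and charge the other to $u$ as a test sample.
2. For each live leaf, compute $\mu_u=\mu(\cdot\mid\mathcal D_u;u)$ from the fit samples. Let $x_u$ maximize $\mu_u$ on $\mathcal X_u$. Take $1/v_\ell$ test samples at $x_u$, stopping if $u$ is discarded, and let $\bar y_u$ be their mean.
3. Set $b_{\ell+1}=\max_{u\text{ live}}\bar y_u-5\Delta_\ell$. For each live $u$, remove from $\mathcal X_u$ the points with $\mu_u(x)<\mu_u(x_u)-2\Delta_\ell$. Every leaf of the next phase inherits the active set of its ancestor in $U_{J_\ell}$, which may be itself.

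After the last phase, repeatedly query the point $x_u$ of the live leaf with the largest $\bar y_u$. Stop whenever the budget is spent. If no leaf is live, play arbitrarily.

## B Proofs

### B.1 Proof of Lemma 4.1

**Part (a).** Expanding the squared norm in (2) gives

$$
Q_{\theta'}(w)-Q_\theta(w)\le\varepsilon(1+\|w\|_1)^2\le2\varepsilon+2\varepsilon n\|w\|_2^2.
$$

The claim follows from $\|w\|_2^2\le Q_\theta(w)$.

**Part (b).** Let $w_t$ be the minimizing weights for round $t$ under $\theta$, padded with zeros. Let $W$ be the matrix with rows $w_t$. Under the GP model with kernel $k_\theta$, the innovations $y_t-w_t\cdot y$ are independent, with variances $1+\sigma_{t-1}^2(x_t;\theta)\le2$. Hence

$$
(I-W)(I-W)^\top\preceq(I-W)(I+K_\theta)(I-W)^\top\preceq2I,
$$

so $\|W\|_{\rm op}\le1+\sqrt2<3$.

Let $W_A$ be $W$ with the rows outside $A$ set to zero. Then $\|W_A\|_{\rm op}\le3$ and $\|W_A\|_F^2\le S_A(\theta)$. The matrix $E=K_{\theta'}-K_\theta$ satisfies $\|E\|_F\le\varepsilon n$. Using $w_t$ as a candidate in (2) for $\theta'$, we obtain

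$$
\begin{aligned}
S_A(\theta')-S_A(\theta)&\le\sum_{t\in A}(e_t-w_t)^\top E(e_t-w_t)\\
&=\sum_{t\in A}E_{tt}-2\langle E,W_A\rangle+\langle E,W_A^\top W_A\rangle\\
&\le\varepsilon|A|+\|E\|_F\big(2+\|W_A\|_{\rm op}\big)\|W_A\|_F\\
&\le\varepsilon|A|+5\varepsilon n\sqrt{S_A(\theta)}.\qquad\blacksquare
\end{aligned}
$$

### B.2 Proof of Proposition 5.1

Assumption 3.1 gives $n=\tilde O(v^{-1/(1-g)})$. Also, $2^J=\tilde O(n)$.

**Every list is short.** When an entry is appended to $A_u$, its variance under $u$ exceeds $v/2$. This remains true if we condition only on the earlier entries of $A_u$. A list of $n$ entries would thus have total variance above $nv/2\ge3\Gamma_n$, contradicting (3). Hence $|A_u|<n$ and $|\mathcal D_u|\le n':=(J+1)n$.

**Deep lists are shorter.** Let $u\in U_j$, with $j\ge1$, have parent $u^-$, and put $a=|A_u|$. Order $\mathcal D_u$ by insertion time.

Consider an entry of $A_u$. Its predecessors in this order are exactly the contents of $\mathcal D_u$ when it was inserted, and these include the contents of $\mathcal D_{u^-}$ at that time. By the definition of Store, its variance given its predecessors exceeds $v_j$ under $u$ and is at most $v_{j-1}$ under $u^-$.

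Apply Lemma 4.1(b) to this sequence, with $A$ the positions of the entries of $A_u$ and $\varepsilon=2^{1-j}$:

$$
\frac{av}{2J}=a(v_j-v_{j-1})\le\varepsilon a+5\varepsilon n'\sqrt{av}\le6\varepsilon n'\sqrt{av}.
$$

The last step uses $a\le\sqrt{an}\le n\sqrt{av}$, which holds because $a\le n$ and $nv\ge1$. Therefore

$$
|A_u|\le\min\{n,\;CJ^44^{-j}n^2/v\}
$$

for an absolute constant $C\ge1$. This bound also holds at $j=0$, where the minimum equals $n$.

**Summing over the forest.** Put $\vartheta=\min\{1,q/2\}$ and use $\min\{x,y\}\le x^{1-\vartheta}y^\vartheta$. Since $q\ge2\vartheta$, the number of calls is at most

$$
CC_0J^4\sum_{j=0}^J2^{j(q-2\vartheta)}\,n^{1+\vartheta}v^{-\vartheta}
=\tilde O\big(n^{1+q-\vartheta}v^{-\vartheta}\big)=\tilde O(v^{-\kappa}).
$$

Moreover, $|U_J|/v=\tilde O(v^{-(1+q-g)/(1-g)})$, and $(1+q-g)/(1-g)\le\kappa$. This proves (a).

For (b), apply Lemma 4.1(a) with $\varepsilon=2^{1-J}\le1/(4n')$. It gives $Q_\theta(w)\le\frac32v+\frac1{2n'}\le2v$. $\blacksquare$

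### B.3 Proof of Proposition 5.2

**Existence.** Take each block from an independent uniformly random orthonormal basis. By spherical concentration, a given pair violates (5) with probability at most $2e^{-(\log^2T)/2}$. Since $N$ and $D$ are polynomial in $T$, a union bound proves existence for large $T$.

**Part (a).** Bessel's inequality gives $r_j(x,x)\le\|\phi(x)\|^2$. Thus $k_\theta(x,x)$ is at most $2v$ on blocks and at most $2\Lambda v$ on anchors. For large $T$, it is at most $1$ everywhere.

We claim that all the $r_j$ lie within $\varepsilon/2$ of a common kernel in supremum norm.

- If $q\ge2$, then (5) gives $|r_j|\le\Lambda v\log^2T/D=\varepsilon/2$.
- If $q=1$, then $Z_j$ is a full basis. Hence $r_j(x,x')=\phi(x)\cdot\phi(x')$ when both points lie in $Z_j$ or both lie outside it. Otherwise $r_j(x,x')=0$, while $|\phi(x)\cdot\phi(x')|\le\sqrt\Lambda\,v\log T/\sqrt D\le\varepsilon/2$.

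By a volume comparison, at most $M$ of the functions $(2\varepsilon-\|\theta-\theta_j\|)_+$ are nonzero at any $\theta$. They are $1$-Lipschitz, and by maximality their sum is at least $\varepsilon$. Therefore

$$
\sum_j|\chi_j(\theta)-\chi_j(\theta')|\le4M\|\theta-\theta'\|/\varepsilon.
$$

The differences $\chi_j(\theta)-\chi_j(\theta')$ sum to zero, so we may subtract the common kernel from each $r_j$. This gives $d(\theta,\theta')\le2M\|\theta-\theta'\|$.

**Part (b).** The covering bound follows from (a).

The kernel $k_\theta$ is a direct sum of three parts: $x^\dagger$, the padding, and the anchors with the blocks. The last part has rank at most $(1+2M)D$ and diagonal at most $2\Lambda v$. By concavity of the logarithm,

$$
\Gamma_t\le\tfrac12\log(1+t)+T^g\log(1+t/T)+C_qD\log(1+tv/D).
$$

For every $n\ge1$, we have $n^g\log(1+t/n)\le2t^g\log(2t)$, as one sees by separating $t\le n$ from $t>n$. Apply this with $n=T$ and with $n=v^{-1/(1-g)}$, for which $D\le2n^g$ and $v/D\le1/n$. This proves the upper bound on $\Gamma_t$.

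For $t\ge T/2$, each padding point can be queried at least $T^{1-g}/8$ times. Hence $\Gamma_t\ge\frac12T^g\log(9/8)\ge T^g/20$.

**Part (c).** For both choices of $m$,

$$
\frac{Nm}{v}\asymp\frac{v^{-q-1}D^qm^{1-q/2}}{\log^{2q}T}\asymp\frac{v^{-\kappa}}{\log^{2q}T}=T(\log T)^{2\kappa-2q}.
$$

Since $\kappa\ge q+1$, we get $Tv=o(Nm)$. Finally, $|\mathcal X|=Nm+D+1+\lceil T^g\rceil$ is polynomial in $T$. $\blacksquare$

### B.4 Proof of Theorem 6.1

**Sharpness.** Fix $v\in(0,1]$. In round $t$, choose a leaf $u$ within $2^{-J}$ of $\hat\theta_{t-1}$, and call Store$(u,x_t)$ if this is permitted.

If it is not permitted, Proposition 5.1(b) gives $\sigma^2(x_t\mid\mathcal D_u;\hat\theta_{t-1})\le2v$. Since $\mathcal D_u$ is a sublist of the earlier queries, $\sigma^2_{t-1}(x_t;\hat\theta_{t-1})\le2v$ as well. Hence only $\tilde O(v^{-\kappa})$ rounds have variance above $2v$.

Let $v_*=T^{-1/\kappa}$. Grouping the rounds whose variance lies in $(2v,4v]$, for $v=v_*,2v_*,4v_*,\dots$, gives

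$$
S_T\le2Tv_*+\tilde O(v_*^{1-\kappa})=\tilde O(T^s).
$$

**Regret.** We follow the confidence argument of Sinaga et al., which does not involve FTPL. Fix $\theta$ with $\|f\|_\theta\le1$. The self-normalized inequality (Abbasi-Yadkori, 2012) states that, with probability at least $1-\delta'$, for all $t$ and $x$,

$$
|f(x)-\mu_{t-1}(x;\theta)|\le\Big(1+\sqrt{2\gamma_{t-1}(\theta)+2\log(1/\delta')}\Big)\sigma_{t-1}(x;\theta).
$$

Take a union bound over a $T^{-4}$-net, with $\delta'=\delta/(6\mathcal N_{T^{-4}})$. Moving $\theta$ by $T^{-4}$ changes the variance by at most $4T^{-3}$, by Lemma 4.1(a). It changes the mean by at most $2T^{-2}\max_i|y_i|$, by the resolvent identity. Also, $\max_i|y_i|=O(\sqrt{\log(T/\delta)})$ with probability at least $1-\delta/2$.

Thus, with probability at least $1-\delta$,

$$
|f(x)-\mu_{t-1}(x;\theta)|\le\beta_t^{1/2}\sigma_{t-1}(x;\theta)+O(\beta_T^{1/2}/T)
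$$

for all $t\le T$, $x$ and $\theta$. Optimism and the Cauchy–Schwarz inequality give

$$
R_T\le2\sqrt{\beta_TTS_T}+O(\beta_T^{1/2}).
$$

To conclude, use $\beta_T=\tilde O(T^g)$ and the trivial bound $R_T\le2T$. $\blacksquare$

### B.5 Proof of Theorem 6.2

Take

$$
f=\Delta\mathbf 1_{\{x^\dagger\}},\qquad\Delta=\tfrac12\min\Big\{1,\sqrt{T^gv/(10\Lambda)}\Big\}.
$$

Under every kernel, $x^\dagger$ has unit variance and is independent of all other points. Hence $\|f\|_\theta=\Delta$, and the posterior mean is zero away from $x^\dagger$. After $i$ visits, the mean at $x^\dagger$ is $\Delta i/(i+1)$ and the variance is $1/(i+1)$.

It follows that the residuals do not depend on $\theta$ and have absolute value at most $1/2$. Since $\beta_t\ge1$, the coverage and calibration claims hold. The term $F_t$ in (4) has no effect on the selection.

Fix a round. Identify functions with their vectors of values at the earlier queries, and let $G=(I+K_0)^{-1}$. Define

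$$
\pi(\theta)=\log\det(I+K_\theta)-\log\det(I+K_0).
$$

The rule minimizes $\pi(\theta)-\tau_t\zeta_t\cdot\theta$. Call $\theta$ *exhausted* if its posterior variance is at most $v/\Lambda$ at every anchor and block point. Write $n_x$ for the number of earlier queries at $x$, and $n_j=\sum_{z\in Z_j}n_z$.

**Step 1: an upper bound on $\pi$.** Since $h_z\otimes h_z\preceq k_0$, we have $h_z^\top Gh_z\le1$. Since $G\preceq I$, we have $\xi_z^\top G\xi_z\le vn_z$. Hence $\psi_z^\top G\psi_z\le2+2vn_z$. Bounding the log-determinant by the trace gives

$$
\pi(\theta)\le\operatorname{tr}\big(G(K_\theta-K_0)\big)\le2m+3v\sum_j\chi_j(\theta)\,n_j.\tag{6}
$$

**Step 2: if some $\theta$ is exhausted, then $n_{\omega_i}\ge1/(4v)$ for all $i$.** Consider the round of the first block query, or the present round if there has been none.

In that round, some kernel has variance at most $2v$ at every anchor. In the first case this is the selected kernel, because UCB preferred a point with mean zero and variance at most $2v$. In the second case it is the exhausted kernel.

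Every kernel dominates $k_0$, and no block point was queried before that round. The counts at that time therefore satisfy

$$
2v\ge\frac1{(\Lambda v)^{-1}+n_{\omega_i}}.
$$

Since $\Lambda\ge4$ and counts only increase, the claim follows.

**Step 3: an exhausted $\theta$ has $\pi(\theta)\ge4m$.** Choose $j$ with $\chi:=\chi_j(\theta)\ge1/M$. Treat the earlier queries as a fixed design, and consider the auxiliary Gaussian process

$$
\Phi=\Phi_0+\sqrt\chi\sum_{z\in Z_j}b_z\psi_z,
$$

observed there with unit Gaussian noise. Here $\Phi_0$ has kernel $k_0$, and $b\sim N(0,I_m)$ is independent of it. On anchors and blocks, $\Phi_0=a\cdot\phi$ with $a\sim N(0,I_D)$.

The kernel of $\Phi$ is dominated by $k_\theta$. If $\Psi$ has columns $\psi_z$ for $z\in Z_j$, then

$$
\pi(\theta)\ge\log\det(I_m+\chi\Psi^\top G\Psi)=-\log\det\operatorname{Cov}(b\mid\text{data}).
$$

Fix $z\in Z_j$ and put $a'=a+\sqrt\chi\sum_{z'\in Z_j}b_{z'}z'$. We bound two posterior variances.

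- We have $\Phi(z)=\sqrt v\,a\cdot z$. Exhaustion and kernel domination give $\operatorname{Var}(a\cdot z\mid\text{data})\le1/\Lambda$.
- We have $\Phi(\omega_i)=\sqrt{\Lambda v}\,a'_i$. By Step 2, the anchor sample means estimate $a'\cdot z$ with mean squared error $\sum_iz_i^2/(\Lambda vn_{\omega_i})\le4/\Lambda$. Hence $\operatorname{Var}(a'\cdot z\mid\text{data})\le4/\Lambda$.

Since $\sqrt\chi\,b_z=a'\cdot z-a\cdot z$, it follows that $\operatorname{Var}(b_z\mid\text{data})\le9M/\Lambda=e^{-4}$. Hadamard's inequality now gives $\pi(\theta)\ge4m$.

**Step 4: the selected kernel is rarely exhausted.** The point $\theta^\circ=\zeta_t/\|\zeta_t\|$ maximizes $\zeta_t\cdot\theta$ on $\Theta$. Thus $\pi(\hat\theta_{t-1})\le\pi(\theta^\circ)$ for every $\tau_t\ge0$.

The law of $\theta^\circ$ has a bounded density, so $\mathbb E\chi_j(\theta^\circ)=O(\varepsilon^q)=O(1/N)$. By Proposition 5.2(c), uniformly over the past,

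$$
\mathbb E\Big[3v\sum_j\chi_j(\theta^\circ)n_j\;\Big|\;\text{past}\Big]=O(vT/N)=o(m).
$$

By (6) and Markov's inequality, $\pi(\hat\theta_{t-1})\le3m$ with conditional probability $1-o(1)$. In that case Step 3 shows that $\hat\theta_{t-1}$ is not exhausted. A second application of Markov's inequality shows that, with probability $1-o(1)$, at most $T/10$ rounds select an exhausted kernel.

**Step 5: sharpness and regret.** Consider a round with $t-1\ge T/2$ whose selected kernel is not exhausted. By Proposition 5.2(b), $\beta_t\ge T^g/10$, so $\Delta\le\frac12\sqrt{\beta_tv/\Lambda}$.

Some point has a UCB value above $\sqrt{\beta_tv/\Lambda}$, and all posterior means are at most $\Delta$. Therefore

$$
\sigma^2_{t-1}(x_t;\hat\theta_{t-1})\ge\frac v{4\Lambda}.
$$

This inequality can hold with $x_t=x^\dagger$ at most $4\Lambda/v=o(T)$ times. On the event of Step 4, at least $T/3$ rounds thus have variance at least $v/(4\Lambda)$ and regret $\Delta$. Substituting $v=T^{s-1}/\log^2T$ gives both bounds. $\blacksquare$

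### B.6 Proof of Theorem 6.3

**Part (a).** Let $\|f\|_{\theta^*}\le1$ and $f^*=f(x^*)$, so that $|f|\le1$. We may analyze all phases to completion, since extra queries only add regret.

Choose a leaf of the last phase within $2^{-J_{\bar\ell}}$ of $\theta^*$. Call its ancestor in $U_{J_\ell}$ the *good leaf* of phase $\ell$. Summing distances along the path shows that the good leaf lies within $2^{1-J_\ell}$ of $\theta^*$.

*Concentration.* For large enough $C$, the following hold in all phases with probability at least $1-1/T$.

1. For every leaf, the noise in any $i$ consecutive test samples sums to at most $\sqrt{Hi}$ in absolute value.
2. After step 1 of the phase, the good leaf $u$ satisfies $|\mu_u(x)-f(x)|\le\Delta_\ell$ at every $x$ with $\sigma^2(x\mid\mathcal D_u;u)\le v_\ell$.

For the first claim, give each leaf its own independent sequence of test noise in each phase. Then take a union bound over polynomially many Gaussian sums.

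For the second claim, note that step 1 never consults the current fit samples. The weights $w$ are therefore independent of their noise. By Proposition 5.1(b), the bias is at most $\sqrt{Q_{\theta^*}(w)}\le\sqrt{2v_\ell}$. The noise term is conditionally Gaussian with variance $\|w\|_2^2\le v_\ell$. A union bound over points and phases proves the claim.

The failure event contributes at most $2$ to the expected regret, so assume both claims hold.

*Induction over phases.* We show that, at the start of phase $\ell$:

- the good leaf's active set contains $x^*$;
- $f\ge b_\ell$ on that set;
- $b_\ell\ge f^*-16\Delta_\ell$.

These statements hold for $\ell=0$. Suppose they hold for $\ell$. Claim 1 shows that the good leaf $u$ is never discarded during the phase. After step 1, claim 2 then applies throughout $\mathcal X_u$.

Consequently $f(x_u)\ge f^*-2\Delta_\ell$, the point $x^*$ is retained, and every retained point has value at least $f^*-4\Delta_\ell$. By claim 1, every live leaf $u'$ has $|\bar y_{u'}-f(x_{u'})|\le\Delta_\ell$. Hence

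$$
f^*-3\Delta_\ell\le\max_{u'}\bar y_{u'}\le f^*+\Delta_\ell,
\qquad\text{so}\qquad
f^*-8\Delta_\ell\le b_{\ell+1}\le f^*-4\Delta_\ell.
$$

Since $\Delta_{\ell+1}=\Delta_\ell/2$, the induction is complete. The same inequalities show that the point played after the last phase has regret at most $4\Delta_{\bar\ell}$.

*Regret.* Suppose a leaf $u$ receives $i_u\ge1$ test samples in phase $\ell$. It was still live after the first $i_u-1$ of them. By claim 1, these $i_u$ queries have total regret at most

$$
16\Delta_\ell i_u+2\sqrt{Hi_u}+2\le\Delta_\ell\,(17i_u+3/v_\ell).
$$

Each fit sample duplicates a test query, so fit samples at most double the total. By Proposition 5.1(a), both $\sum_ui_u$ and $|U_{J_\ell}|/v_\ell$ are $\tilde O(v_\ell^{-\kappa})$. Therefore

$$
R_T\le\sqrt H\sum_{\ell\le\bar\ell}\tilde O\big(v_\ell^{1/2-\kappa}\big)+4T\Delta_{\bar\ell}
=\tilde O\big(\sqrt H\,T^{1-1/(2\kappa)}\big).
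$$

Since $1-1/(2\kappa)=(1+s)/2$, this proves (a).

**Part (b).** We use the standard change-of-measure argument for multi-armed bandits. Let $z\in Z_j$. At $\theta_j$, the weight $\chi_j$ is the largest of at most $M$ nonzero weights. Hence

$$
k_{\theta_j}\succeq h_z\otimes h_z+M^{-1}\psi_z\otimes\psi_z .
$$

Since $\xi_z=h_z-\psi_z$, we get $\|\xi_z\|^2_{\theta_j}\le1+M$. Thus $f_z=\xi_z/\sqrt{1+M}$ belongs to $\mathcal F$.

Fix an algorithm, and let $n_z$ count its queries at $z$ over all $T$ rounds. Under the zero objective, some block point has $\mathbb E_0n_z\le T/(Nm)$. For that point, Proposition 5.2(c) gives

$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{f_z})=\frac{v\,\mathbb E_0n_z}{2(1+M)}\le\frac{Tv}{Nm}=o(1).
$$

By Pinsker's inequality, $\mathbb E_{f_z}n_z\le T/(Nm)+o(T)\le T/2$ for large $T$. Therefore

$$
\mathbb E_{f_z}R_T\ge\frac T2\sqrt{\frac v{1+M}}=\frac{T^{(1+s)/2}}{2\sqrt{1+M}\,\log T}.\qquad\blacksquare
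$$
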